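# The Shape of Prediction-Powered Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered confidence sets come in two forms: the set of parameters that a score test fails to reject, and the Wald ellipsoid of PPI++. The two agree locally in fixed dimension, and the first is regarded as intractable. We determine its global shape and its complexity. In linear regression it is the ellipsoid with one spine per observation. With $d$ parameters, $n$ labeled points, $N$ unlabeled points and tuning parameter $\lambda$, the longest spines reach $(1-\tau)^{-1/2}$ times the Wald radius, where $\tau=\lim d^3\max\{(1-\lambda)/n,\lambda/N\}^2$. For $\tau>1$ the set is unbounded. In logistic regression the two sets agree whenever $d=o(n)$, while in Poisson regression the testing set has infinite volume even in fixed dimension. Finally, approximating the resulting intervals is NP-hard for both linear and logistic regression.

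## 1 Introduction

Scientists read a confidence set by looking at its extremes. A guarantee about the chance of including each fixed parameter says little about these, because the data decide where the extremes lie.

Prediction-powered inference (PPI) [4] combines a labeled sample with machine-learning predictions on an unlabeled one, and retains each $\theta$ at which the gradient of a rectified loss is plausibly zero. PPI++ [5] replaces this search with an ellipsoid around the minimizer of that loss. It gives two reasons: the search appears intractable, and the two sets are asymptotically equivalent. The first reason rests on the cost of a grid. The second [5, Theorem 2] concerns fixed dimension and deterministic points within $O(n^{-1/2})$ of the target, and it excludes distant points only from the ellipsoid. Two questions remain:

- **(Q1)** What does the testing set look like as a whole, and when is it close to the ellipsoid?
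- **(Q2)** Is it hard to compute, or is the grid merely a poor algorithm?

We answer both for the $\chi^2$ testing set of [5]. The results on shape include $\lambda=0$, the ordinary score test with a sandwich variance, where they also appear to be new.

**Shape.** The three basic generalized linear models (GLMs) of [5] behave in three different ways.

| Model | Testing set compared with the ellipsoid |
|---|---|
| Logistic | equal up to a $1+o(1)$ dilation for all $d=o(n)$ |
| Linear | grows spines, which become infinite at $d\sim\min\{n/(1-\lambda),\,N/\lambda\}^{2/3}$ |
| Poisson | contains the tails of at least half of all rays, even for fixed $d$ |

For linear regression we give an exact finite-sample criterion for boundedness and an explicit limit shape. The limit is unaffected by heteroskedasticity, misspecification and the quality of the predictions. The transition occurs even though the design is well conditioned and the estimator is consistent.

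**Complexity.** The boundedness criterion is a centered $2\to4$ norm of the design. We use it to prove that deciding boundedness is NP-hard for linear regression. For logistic regression, approximating the interval lengths within a factor $2^d$ is NP-hard.

## 2 Preliminaries

We index the labeled points by $1,\dots,n$ and the unlabeled points by $n+1,\dots,n+N$, with $N\ge n$, and call these two index sets *blocks*. Point $i$ has covariates $X_i\in\mathbb R^d$ and a prediction $F_i$, which may use further features. Labeled points also have an outcome $Y_i$. For a GLM with log-partition function $\psi$, the target $\theta^\star$ minimizes $\mathbb E[\psi(X^\top\theta)-YX^\top\theta]$. For $\lambda\in[0,1]$, the rectified loss of [5] is

$$L(\theta)=\sum_i\big\{\omega_i\psi(X_i^\top\theta)-b_iX_i^\top\theta\big\},\qquad
(\omega_i,b_i)=\begin{cases}\big(\frac{1-\lambda}{n},\frac{Y_i-\lambda F_i}{n}\big),& i\le n,\\[2pt] \big(\frac\lambda N,\frac{\lambda F_i}{N}\big),& i>n.\end{cases}$$

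Its gradient is $S(\theta)=\sum_i r_i(\theta)X_i$, where $r_i(\theta)=\omega_i\psi'(X_i^\top\theta)-b_i$.

Let $\mathbf X$ have rows $X_i^\top$, and let $\Pi$ be the orthogonal projection on $\mathbb R^{n+N}$ that subtracts the mean within each block. Put

$$G(\theta)=\Pi\,\mathrm{diag}(r(\theta))\,\mathbf X,\qquad W(\theta)=G(\theta)^\top G(\theta).$$

Thus $W(\theta)$ is the usual two-sample estimate of $\mathrm{Cov}(S(\theta))$. With $\hat\theta=\arg\min L$ and $\hat H=\nabla^2L(\hat\theta)$, define

$$T(\theta)=\|W(\hat\theta)^{-1/2}\hat H(\theta-\hat\theta)\|,\qquad U(\theta)=\min\{\|w\|:G(\theta)^\top w=S(\theta)\},$$

where $\min\emptyset=\infty$. When $W(\theta)$ is invertible, $U^2=S^\top W^{-1}S$.

Fix $\alpha\in(0,1)$ and let $c=\chi^2_{d,1-\alpha}$. Then $c\asymp d$, and $c=d+O(\sqrt d)$ by Chebyshev's inequality. The *Wald ellipsoid* and the *testing set* are

$$\mathcal C^T=\{\theta:T(\theta)^2\le c\},\qquad \mathcal C^U=\{\theta:U(\theta)^2\le c\}.$$

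At $\lambda=1$ these are the sets compared in [5, Section 5]. We write $\mathcal C^T_\rho=\{T\le\rho\sqrt c\}$ for the dilated ellipsoid. The *interval* that a set gives for $a^\top\theta$ is the smallest interval containing its projection. Unmarked norms are Euclidean or operator norms.

### 2.1 Shape: overview

Since $G^\top w=G^\top\Pi w$, the definition of $U$ gives

$$\theta\in\mathcal C^U\iff\sum_i(1-w_i)r_i(\theta)X_i=0\ \text{ for some } w=\Pi w \text{ with }\|w\|^2\le c.\tag{1}$$

By Cauchy–Schwarz, every $\theta\in\mathcal C^U$ also satisfies

$$u^\top S(\theta)\le\sqrt c\,\|G(\theta)u\|\quad\text{for all }u.\tag{2}$$

So $\mathcal C^U$ collects the stationary points of reweighted rectified losses. The weights $1-w_i$ can be negative, and the reweighted loss can then lose the convexity on which PPI++ relies.

This suggests where the threshold lies. In linear regression, point $i$ has leverage about $\omega_id$, so taking $w_i\approx1/(\omega_id)$ cancels the curvature in one direction. The budget $\|w\|^2\le c\approx d$ allows this once $d^3\omega_i^2>1$. Section 3 makes the calculation rigorous and shows that no combination of points does better.

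### 2.2 Related work

The closest result is [5, Theorem 2]. Later work on PPI++ improves its asymptotic variance [12] and analyzes its finite-sample variance [14]. We know of no global analysis of the testing set.

The statistic $U^2$ is a two-sample form of the robust Anderson–Rubin, or continuously updated, criterion [3, 10, 20]. Representation (1) is Owen's Euclidean likelihood [18]. It is classical that inverting such tests can give unbounded sets [9]. In instrumental-variables regression, this happens when a rank test fails to reject underidentification [8, 13]. Theorem 1 follows that principle, and its new content is the exact reduction to a $2\to4$ norm. For a scalar coefficient, Schlemper and Moreira [19] invert the robust test exactly by finding polynomial roots. Theorem 6 rules out a comparably efficient method in unrestricted dimension, unless P = NP.

In growing dimension, Hjort, McKeague and Van Keilegom [11] study the null distribution of related statistics. Chang and Kuchibhotla [7] show that coordinatewise self-normalized tests give valid sets for $d$ nearly as large as $n$. Example 3 contrasts such sets with $\mathcal C^U$.

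Barak et al. [6] proved that the $2\to4$ norm is hard to compute. We give a direct reduction, using the standard Motzkin–Straus device [17], because our threshold is tied to the dimension. Moitra and Rohatgi [16] prove hardness of a different reweighting problem for least squares. Our separation of large and small projections is a standard tool of random matrix theory [1].

## 3 Test inversion for linear regression

In this section $\psi(s)=s^2/2$, so that $\hat H=\sum_i\omega_iX_iX_i^\top$.

### 3.1 An exact criterion for boundedness

Suppose $\hat H\succ0$. For $v\ne0$, define a probability vector $q(v)$ and a constant $\kappa$ by

$$q_i(v)=\frac{\omega_i(X_i^\top v)^2}{v^\top\hat Hv},\qquad\kappa=\max_{v\ne0}\|\Pi q(v)\|.$$

For instance, if $\lambda=1$ and $\tilde{\mathbf X}$ is the unlabeled design, then $\kappa^2=\max_v\|\tilde{\mathbf X}v\|_4^4/\|\tilde{\mathbf X}v\|_2^4-1/N$. Let $h_i=\omega_iX_i^\top\hat H^{-1}X_i$ denote the leverages.

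**Theorem 1.** *Suppose $\hat H\succ0$. For all outcomes and predictions, $\mathcal C^U$ is bounded if and only if $c\kappa^2<1$. Moreover,*

$$\kappa^2\ge\max_ih_i^2-1/n.$$

*If the $X_i$ are independent with densities and $n\ge2d$, then almost surely on the event $c\kappa^2>1$, the interval for every coordinate is $\mathbb R$.*

All proofs are in Appendix A.

**Example 1 (No design escapes).** The leverages sum to $d$, so for $\lambda=0$ the largest is at least $d/n$. Take $d=50$ and $\alpha=0.1$, so that $c\approx63.2$. Then $\mathcal C^U$ is unbounded for *every* full-rank design with $n\le360$.

### 3.2 The limit shape

We now let $n\to\infty$, with $d$, $N$, $\lambda$ and the data distribution depending on $n$.

**Assumption 1.** The triples $(X_i,Y_i,F_i)$ are i.i.d., with $Y_i$ unobserved for $i>n$. For a constant $K$:

1. $X$ has independent coordinates and $\mathbb E XX^\top=I$.
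2. Each coordinate of $X$, and each of $Y-\psi'(X^\top\theta^\star)$ and $F-\psi'(X^\top\theta^\star)$, has sub-Gaussian norm at most $K$.
3. $W_\star:=\mathrm{Cov}(S(\theta^\star))\succeq I/(Kn)$.

An intercept is allowed, and the residuals may depend on $X$. Both confidence sets are equivariant under invertible linear maps of $X$, so the results extend to such images.

Define

$$\xi_i=X_i/\sqrt d,\qquad\tau_i=d^3\omega_i^2,\qquad\theta(z)=\hat\theta+\sqrt c\,W_\star^{1/2}z.$$

**Theorem 2.** *Let Assumption 1 hold, with $d\log^2n=o(n)$ and $\max_i\tau_i=O(1)$. For each fixed $R$, uniformly over $\|z\|\le R$,*

$$\frac{T(\theta(z))^2}{c}=\|z\|^2+o_P(1),\qquad
\frac{U(\theta(z))^2}{c}=\|z\|^2-\sum_{i=1}^{n+N}\frac{\tau_i(\xi_i^\top z)^4}{1+\tau_i(\xi_i^\top z)^2}+o_P(1).\tag{3}$$

In these coordinates the ellipsoid is asymptotically the unit ball. The sum in (3) matters only when $z$ has a substantial inner product with one of the nearly orthonormal vectors $\xi_i$. Along $z=\pm\rho\xi_i$, the right side is approximately $\rho^2/(1+\tau_i\rho^2)$. Each observation therefore adds a two-sided spine to the ball.

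Let $\rho_n=\inf\{\rho:\mathcal C^U\subseteq\mathcal C^T_\rho\}$ be the dilation needed to cover the whole testing set.

**Theorem 3.** *Let Assumption 1 hold, with $d\log^2n=o(n)$ and*

$$d^3\max\Big\{\frac{1-\lambda}n,\frac\lambda N\Big\}^2\to\tau\in[0,\infty].$$

1. *If $\tau<1$, then $\rho_n\to(1-\tau)^{-1/2}$ in probability, and $\mathbb P(\mathcal C^T_{1-\epsilon}\subseteq\mathcal C^U)\to1$ for each $\epsilon>0$. For any deterministic unit vectors $a=a_n$, the ratio of the lengths of the two intervals for $a^\top\theta$ tends to $1$ in probability.*
2. *If $\tau=1$, then $\rho_n\to\infty$ in probability.*
3. *If $\tau>1$, then $\mathcal C^U$ is unbounded with probability tending to one. If $X$ has a density, then with probability tending to one every coordinate interval is $\mathbb R$.*

Thus the sets agree up to a $1+o_P(1)$ dilation exactly when $\tau=0$. A prespecified coordinate gives no warning of the transition: its interval matches that of the ellipsoid for every $\tau<1$, and is the whole line for $\tau>1$.

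These are statements about geometry, and we make no claim about exact coverage in growing dimension. When $d\to\infty$ the proofs use only $c/d\to1$, so a lower-order correction to the critical value changes nothing.

**Example 2 (Power tuning).** Theorem 3 also holds for a data-dependent $\hat\lambda\in[0,1]$ that converges in probability to some $\lambda<1$ (Appendix A.4). Within the range $d\log^2n=o(n)$, untuned PPI has critical dimension $N^{2/3}$. When $N\gg n$, tuning to a fixed $\lambda<1$ lowers this to $(n/(1-\lambda))^{2/3}$, however many unlabeled points there are.

**Example 3 (Coordinatewise tests).** The original PPI construction uses a union bound, and requires $|S_j(\theta)|\le z_{1-\alpha/(2d)}\sqrt{W_{jj}(\theta)}$ for all $j$. The set $\mathcal C^U$ was introduced in [5] as a sharper alternative. Yet under the hypotheses of Theorem 3, the coordinatewise set is bounded with probability tending to one for every $\tau$ (Appendix A.4). For $\tau>1$, the conservative test gives finite intervals and the $\chi^2$ test does not.

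## 4 Test inversion for other generalized linear models

A spine forms because one observation's gradient can grow without bound. In logistic regression it cannot, and the equivalence of [5] holds globally in every sublinear dimension.

**Theorem 4.** *Let $\psi(s)=\log(1+e^s)$ and $Y,F\in[0,1]$. Let Assumption 1 hold, with $\|\theta^\star\|\le K$ and $d=o(n)$. For each $\epsilon>0$, with probability tending to one, $\hat\theta$ exists and*

$$\mathcal C^T_{1-\epsilon}\subseteq\mathcal C^U\subseteq\mathcal C^T_{1+\epsilon}.$$

In Poisson regression the gradients grow so quickly that, far from $\hat\theta$, just $d$ observations dominate the statistic. The test does not reject on the strength of so few. Call a point *active* if $\omega_i>0$.

**Theorem 5.** *Let $\psi(s)=e^s$, $n\ge2d$ and $c>dn/(n-d)$. Suppose that the active $X_i$ are distinct and that any $d$ of them are linearly independent. Let $v$ be such that the active values $X_i^\top v$ are distinct and at least $d$ of them are positive. Then, for every $\theta_0$,*

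$$\theta_0+tv\in\mathcal C^U\quad\text{for all sufficiently large }t.$$

*For almost every $v$, this applies to $v$ or to $-v$. In particular, $\mathcal C^U$ has infinite volume.*

At the usual confidence levels $c>d$, so for fixed $d$ the condition on $c$ holds for all large $n$. Suppose $X$ has a fixed density, and choose $v$ with $\mathbb P(X^\top v>0)>0$. By Fatou's lemma,

$$\lim_{n\to\infty}\ \liminf_{t\to\infty}\ \mathbb P(\theta^\star+tv\in\mathcal C^U)=1.$$

Hence the exclusion of distant points, which [5, Theorem 2] proves for $\mathcal C^T$, fails for $\mathcal C^U$ even with bounded covariates and a correct model.

## 5 The complexity of test inversion

We turn to (Q2). The input is a dataset with rational entries, and $\alpha$ is fixed.

**Theorem 6.**

1. *For linear regression and any fixed rational $\lambda\in[0,1]$, deciding whether $\mathcal C^U$ is unbounded is NP-hard, even for covariates with entries in $\{-1,0,1\}$.*
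2. *For logistic regression with $\lambda=1$, let $\ell$ be the length of the longest coordinate interval of $\mathcal C^U$. Computing a number in $[\ell,2^d\ell]$ is NP-hard, even with binary outcomes and all predictions equal to $1/2$.*

In the worst case, then, no efficient algorithm can replace the grid unless P = NP. On the random logistic designs of Theorem 4, by contrast, PPI++ recovers the testing set up to a $1+o(1)$ dilation.

## A Proofs

Constants $C$ may depend on $K$, $\alpha$, $R$ and, where one is assumed, the bound on $\max_i\tau_i$. We abbreviate "with probability tending to one" to w.h.p.

For linear regression, put $B(\delta)=\Pi\,\mathrm{diag}(\omega_iX_i^\top\delta)\,\mathbf X$. Then

$$S(\hat\theta+\delta)=\hat H\delta,\qquad G(\theta+\delta)=G(\theta)+B(\delta),\qquad B(v)v=(v^\top\hat Hv)\,\Pi q(v).$$

### A.1 Proof of Theorem 1

Let $\hat\theta+\delta\in\mathcal C^U$. Taking $u=\delta$ in (2) gives

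$$(1-\sqrt c\,\kappa)\,\delta^\top\hat H\delta\le\sqrt c\,\|G(\hat\theta)\|\,\|\delta\|.\tag{4}$$

So $\mathcal C^U$ is bounded if $c\kappa^2<1$.

Now suppose $c\kappa^2\ge1$. Let $v$ attain $\kappa$, and set

$$w=\Pi q(v)/\kappa^2,\qquad A=\sum_iw_i\omega_iX_iX_i^\top.$$

Then $\|w\|=1/\kappa\le\sqrt c$. For each $u\ne0$,

$$\frac{u^\top Au}{u^\top\hat Hu}=w^\top\Pi q(u)\le1,$$

with equality at $u=v$. Hence $\hat H-A\succeq0$ and $(\hat H-A)v=0$.

By (1) with weights $tw$, where $0\le t\le1$, every solution of

$$(\hat H-tA)\delta=t\,G(\hat\theta)^\top w$$

gives a point $\hat\theta+\delta\in\mathcal C^U$. For $t<1$ the matrix is positive definite, so a solution $\delta_t$ exists. If these solutions are unbounded, so is $\mathcal C^U$. Otherwise, a limit point as $t\uparrow1$ solves the equation at $t=1$. Adding any multiple of $v$ gives another solution, so $\mathcal C^U$ contains a line.

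For the leverage bound, let $q$ be a probability vector with block sums $Q_1$ and $Q_2$. Then

$$\|\Pi q\|^2=\|q\|^2-Q_1^2/n-Q_2^2/N\ge\|q\|^2-1/n.$$

It remains to note that $q_i(\hat H^{-1}X_i)=h_i$ whenever $X_i\ne0$.

For the last claim, we first show that $B(v)$ is almost surely injective for all $v\neq0$ at once. Take a block of size $m$ on which $\omega_i>0$. If $B(v)u=0$ for unit vectors $u,v$, then $(X_i^\top u)(X_i^\top v)$ has a common value on that block. Such designs form a semialgebraic set of dimension at most $(2d-1)+m(d-1)<md$, which is a null set.

For the maximizer $v$ we have $B(v)^\top w=Av=\hat Hv$. Divide $S$ and $G$ by $t$ and use injectivity. As $v'\to v$ and $|t|\to\infty$,

$$U(\hat\theta+tv')\to\min\{\|w'\|:B(v)^\top w'=\hat Hv\}\le1/\kappa<\sqrt c.$$

Choosing $v'$ near $v$ with no zero coordinate completes the proof. ∎

### A.2 Two lemmas on the design

Write $m_i$ for the size of the block containing $i$. Then $\omega_i\le1/m_i$, and $r_i(\theta^\star)=e_i/m_i$ for a variable $e_i$ of sub-Gaussian norm at most $2K$. Under Assumption 1, each unit linear form in $X$ has sub-Gaussian norm at most $C$, so $W_\star\preceq CI/n$. Since $\mathbb ES(\theta^\star)=0$,

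$$\|S(\theta^\star)\|=O_P(\sqrt{d/n}).\tag{5}$$

Call a block *small* if its size is at most $d^2$.

**Lemma 1.** *Let Assumption 1 hold and $d\log^2n=o(n)$. There is a constant $C_0$ such that the following hold, where $m$ denotes the size of a block.*

(a) *In each block, $\|m^{-1}\sum X_iX_i^\top-I\|=o_P(1)$. This part needs only $d=o(n)$.*

(b) *W.h.p., in each block and for all $v$, the set $\mathcal P(v)=\{i:(X_i^\top v)^2>C_0\|v\|^2\log m\}$ has at most $d$ elements, and $\|\sum_{i\in\mathcal P(v)}X_iX_i^\top\|\le Cd$.*

(c) *Uniformly over $i,j$ in small blocks, $\xi_i^\top\xi_j=1\{i=j\}+o_P(1)$ and $X_i^\top S(\theta^\star)=o_P(d/\sqrt n)$.*

(d) *W.h.p., $|e_i|\le C\sqrt{\log m_i}$ for all $i$. Also $\|W(\theta^\star)-W_\star\|=o_P(1/n)$.*

*Proof.* Both blocks satisfy $d\log^2m=o(m)$. We use [21, Theorem 5.39]: for a $k\times d$ matrix with independent isotropic sub-Gaussian rows, the singular values lie within $C\sqrt d+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/C}$. This gives (a).

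A union bound over subsets $I$ of a block shows that, w.h.p.,

$$\Big\|\sum_{i\in I}X_iX_i^\top\Big\|\le C_1(d+|I|\log m)\quad\text{for all }I.$$

Take $C_0=2C_1$ and $I=\mathcal P(v)$. Testing against $v$ gives $|I|\log m\le d$, and (b) follows.

In a small block, $\log m\le2\log d=o(d)$. Bernstein's inequality for $\|X_i\|^2$, and the sub-Gaussian tail of $X_i^\top X_j$ given $X_j$, give the first part of (c) by a union bound.

For the second part, the vector $S_{-i}=S(\theta^\star)-e_iX_i/m_i$ is independent of $X_i$. By further union bounds, w.h.p. all $i$ satisfy

$$|e_i|\le C\sqrt{\log m_i},\qquad|X_i^\top S_{-i}|\le C\sqrt{\log m_i}\,\|S_{-i}\|.$$

Together with (5), this gives, uniformly in a small block,

$$|X_i^\top S(\theta^\star)|\le Cd\sqrt{\log m}/m+O_P\big(\sqrt{d\log m/n}\big)=o_P(d/\sqrt n).$$

For (d), truncate $e_i$ at $C\sqrt{\log m}$. W.h.p. this changes no observation, and it changes $\mathbb E[e^2XX^\top]$ by $o(1)$ in norm. For unit $u$, the truncated variables $e_i^2(X_i^\top u)^2$ have sub-exponential norm at most $C\log m$. Bernstein's inequality on a $1/4$-net of the sphere then gives

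$$\Big\|m^{-1}\sum e_i^2X_iX_i^\top-\mathbb E[e^2XX^\top]\Big\|=O_P\big(\sqrt{d/m}\,\log m\big)+o(1)=o_P(1).$$

Finally, the block mean $\hat\mu=m^{-1}\sum e_iX_i$ is within $O_P(\sqrt{d/m})$ of its expectation $\mu$, and $\|\mu\|\le C$. ∎

Put $t_i(v)=\xi_i^\top v$ and define the seminorm $|v|_4=(\sum_i\tau_it_i(v)^4)^{1/4}$. By Cauchy–Schwarz,

$$\|B(v)u\|\le\Big(\sum_i\omega_i^2(X_i^\top v)^2(X_i^\top u)^2\Big)^{1/2}\le d^{-1/2}\,|v|_4\,|u|_4.\tag{6}$$

Let $J_\eta(v)$ be the set of $i$ in small blocks with $|t_i(v)|>\eta$.

**Lemma 2.** *Assume the hypotheses of Theorem 2 and fix $\eta>0$. Uniformly over $\|v\|\le R$, w.h.p.,*

$$|v|_4^4\le C\max_i\tau_i+o(1),\qquad|J_\eta(v)|\le C/\eta^2,\qquad\sum_{i\notin J_\eta(v)}\tau_it_i(v)^4\le C\eta^2+o(1),$$

*and $\sum_{i\in J_\eta(v)}t_i(v)^2\le\|v\|^2+o_P(1)$. For deterministic matrices $E$ with $\|E\|_F=O(1)$, we also have $\sup_{\|v\|\le R}|Ev|_4=o_P(1)$.*

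*Proof.* Consider a block of size $m$. By Lemma 1(a), the indices outside $\mathcal P(v)$ contribute

$$\sum d\,\omega_i^2(X_i^\top v)^4\le Cd\log m/m=o(1)$$

to $|v|_4^4$. By Lemma 1(b), $\sum_{i\in\mathcal P(v)}t_i(v)^2\le C$. If the block is not small, then $\tau_i\le d^3/m^2\le m^{-1/2}$, so the whole block contributes $o(1)$. If it is small, then $\eta^2d\gg\log m$, so its members of $J_\eta(v)$ lie in $\mathcal P(v)$. These facts give the three displayed bounds.

The set $J_\eta(v)$ has bounded size, so by Lemma 1(c) the Gram matrix of its vectors $\xi_i$ is $I+o_P(1)$. This gives the fourth bound.

Lastly, $|Ev|_4^4\le R^4d\sum_im_i^{-2}\|E^\top X_i\|^4$. The right side has expectation at most $C\|E\|_F^4\,d/n=o(1)$. ∎

### A.3 Proof of Theorem 2

Write $G_\star=G(\theta^\star)$ and $\delta=\theta(z)-\hat\theta$, so that $\|\delta\|\le C\sqrt{d/n}$. By Lemma 1, $\hat H=I+o_P(1)$ and $\|G_\star\|\le Cn^{-1/2}$ w.h.p. By (6) and Lemma 2, $\|B(\delta)\|\le Cn^{-1/2}$ w.h.p. All estimates below are uniform in $z$.

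**Step 1: replacing $\hat\theta$ by $\theta^\star$.** The vector $v_0=\sqrt{n/d}\,S(\theta^\star)$ has norm $O_P(1)$. For each $\eta$, Lemma 1(c) shows that $J_\eta(v_0)$ is empty w.h.p. Hence $|v_0|_4=o_P(1)$ by Lemma 2.

Now $\sqrt{n/d}\,(\hat\theta-\theta^\star)=-\hat H^{-1}v_0=-v_0+o_P(1)$. So (6) gives $\|B(\hat\theta-\theta^\star)\|=o_P(n^{-1/2})$, and

$$G(\theta(z))=G_\star+B(\delta)+o_P(n^{-1/2}).$$

In particular, $W(\hat\theta)=W_\star+o_P(1/n)$. We also have

$$W_\star^{-1/2}\hat H\delta/\sqrt c=z+o_P(1),\tag{7}$$

which proves the claim about $T$.

**Step 2: the cross term.** For unit vectors $u,u'$, write $u^\top G_\star^\top B(\delta)u'=x^\top y$, where

$$x=G_\star u,\qquad y_i=\omega_i(X_i^\top\delta)(X_i^\top u').$$

Both vectors have norm at most $Cn^{-1/2}$ w.h.p. Within a block, $x_i=(e_iX_i-\hat\mu)^\top u/m$, and Lemma 1 gives

$$\sum_{i\in\mathcal P(\delta)}x_i^2\le\frac{Cd\log m}{m^2}=o(1/n),\qquad\sum_{i\notin\mathcal P(\delta)}y_i^2\le\frac{C\|\delta\|^2\log m}{m}=o(1/n).$$

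Applying Cauchy–Schwarz to each part shows that $\|G_\star^\top B(\delta)\|=o_P(1/n)$.

The centering $\Pi$ changes $B(\delta)^\top B(\delta)$ by at most $C\|\delta\|^2/n=o(1/n)$, by Lemma 1(a). Therefore

$$W(\theta(z))=W_\star+\sum_i\omega_i^2(X_i^\top\delta)^2X_iX_i^\top+o_P(1/n).\tag{8}$$

**Step 3: the noise covariance is nearly isotropic.** For symmetric $A$, independence of the coordinates gives $\mathrm{Var}(X^\top AX)\le C\|A\|_F^2$. Thus

$$\mathrm{tr}\big(A\{\mathbb E[e^2XX^\top]-\mathbb E[e^2]I\}\big)=\mathrm{Cov}(e^2,X^\top AX)\le C\|A\|_F.$$

Since also $\|\mu\mu^\top\|_F\le C$, the matrix $W_\star$ is within $C/n$ of a multiple of $I$ in Frobenius norm. The nearest multiple is $\sigma^2I$, where $\sigma^2=\mathrm{tr}(W_\star)/d\asymp1/n$. The eigenvalues of $W_\star/\sigma^2$ lie in $[1/C,C]$, so

$$(W_\star/\sigma^2)^{\pm1/2}=I+E_\pm,\qquad\|E_\pm\|_F\le C.$$

Conjugate the sum in (8) by $W_\star^{-1/2}$. Its quadratic form at a unit vector $u$ becomes

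$$\frac cd\sum_i\tau_i\,t_i(z+E_+z)^2\,t_i(u+E_-u)^2.$$

By the triangle inequality, Cauchy–Schwarz and Lemma 2, deleting $E_\pm$ changes this by $o_P(1)$. So does replacing $c/d$ by $1$, because

$$|c/d-1|\max_i\tau_i\le Cd^{-1/2}\min\{1,d^3/n^2\}\to0.$$

Write $t_i=t_i(z)$. Combining these facts with (7),

$$U(\theta(z))^2/c=z^\top\Big(I+\sum_i\tau_it_i^2\,\xi_i\xi_i^\top\Big)^{-1}z+o_P(1).\tag{9}$$

**Step 4: inversion.** Let $J=J_\eta(z)$. By Cauchy–Schwarz and Lemma 2, the terms $i\notin J$ of the matrix in (9) have total norm at most $C\eta+o_P(1)$. The corresponding terms in (3) sum to at most $C\eta^2+o_P(1)$.

Let $\Xi$ have rows $\xi_i^\top$ for $i\in J$, and let $D=\mathrm{diag}(\tau_it_i^2)_{i\in J}$. The Woodbury identity gives

$$z^\top(I+\Xi^\top D\Xi)^{-1}z=\|z\|^2-(\Xi z)^\top D^{1/2}\big(I+D^{1/2}\Xi\Xi^\top D^{1/2}\big)^{-1}D^{1/2}\,\Xi z.$$

Since $\Xi\Xi^\top=I+o_P(1)$, this equals

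$$\|z\|^2-\sum_{i\in J}\frac{\tau_it_i^4}{1+\tau_it_i^2}+o_P(1).$$

Letting $\eta\downarrow0$ proves (3). ∎

### A.4 Proof of Theorem 3

**Lower bounds.** Let $\tau<\infty$. The sum in (3) is nonnegative, so $\mathcal C^T_{1-\epsilon}\subseteq\mathcal C^U$ w.h.p.

If $\tau>0$, choose an index $i$ that maximizes $\tau_i$. Its block is eventually small. At $z=\rho\xi_i$, Theorem 2 gives

$$T^2/c=\rho^2+o_P(1),\qquad U^2/c\le\frac{\rho^2}{1+\tau\rho^2}+o_P(1).$$

This point belongs to $\mathcal C^U$ w.h.p. whenever $\rho^2(1-\tau)<1$. We obtain the lower bound on $\rho_n$ in part 1, and all of part 2.

**Upper bound.** Let $\tau<1$. Lemma 2 gives $\sup_{\|v\|=1}|v|_4^4\le\tau+C\eta^2+o_P(1)$ for each $\eta$. By (6), $c\kappa^2\le\tau+o_P(1)$. Inequality (4) then confines $\mathcal C^U$, w.h.p., to $\{\theta(z):\|z\|\le R\}$ for a fixed $R$.

For $\|z\|=\rho\le R$, Lemma 2 gives $\sum_{i\in J}t_i^2\le\rho^2+o_P(1)$. The map $x\mapsto x/(1+x)$ is increasing, so

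$$\sum_it_i^2\,\frac{\tau_it_i^2}{1+\tau_it_i^2}\le\rho^2\,\frac{\tau\rho^2}{1+\tau\rho^2}+C\eta^2+o_P(1).$$

Hence $U^2/c\ge\rho^2/(1+\tau\rho^2)-o_P(1)$, uniformly. It follows that $\rho_n\le(1-\tau)^{-1/2}+o_P(1)$.

**Fixed directions.** Lemma 2 with $E=aa^\top$ gives $|a|_4=o_P(1)$. Apply (2) with $u=\pm a$, and then (6). Uniformly over $\hat\theta+\delta\in\mathcal C^U$,

$$|a^\top\delta|\le\sqrt c\,\|G(\hat\theta)a\|+o_P(\sqrt{d/n}).$$

The half-length for $\mathcal C^T$ is $(1+o_P(1))\sqrt c\,\|G(\hat\theta)a\|\asymp\sqrt{d/n}$. Together with $\mathcal C^T_{1-\epsilon}\subseteq\mathcal C^U$, this completes part 1.

**Unboundedness.** Let $\tau>1$, so that $d\to\infty$. For an index $i$ that maximizes $\tau_i$, Lemma 1 gives $h_i=\omega_id\,(1+o_P(1))$. Thus

$$c\,(h_i^2-1/n)=\tau_i(1+o_P(1))-o(1)>1\quad\text{w.h.p.},$$

and Theorem 1 applies. ∎

**Details for Example 2.** Keep $W_\star$ at the limiting value $\lambda$. The quantities $e_i$, $S(\theta^\star)$ and $G(\theta^\star)$ are affine in the tuning parameter. Their upper bounds in (5) and Lemma 1 do not use part 3 of Assumption 1. They therefore hold at $0$ and $1$, and hence at $\hat\lambda$. Replacing $\lambda$ by $\hat\lambda$ changes $G(\theta^\star)$ by $o_P(n^{-1/2})$, and $\max_i\tau_i$ by a factor $1+o_P(1)$. The remaining steps are unchanged.

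**Details for Example 3.** Sum the squared coordinatewise constraints to obtain

$$\|\hat H\delta\|\le C\sqrt{\log(2d)}\,\big(\|G(\hat\theta)\|_F+\|B(\delta)\|_F\big).$$

W.h.p., $\|X_i\|^2\le C(d+\log m_i)$ for all $i$. Lemma 1(a) then gives $\|B(\delta)\|_F^2\le C\|\delta\|^2(d+\log n)/n$. The term involving $B(\delta)$ is therefore $o(1)\|\delta\|$, so the set is bounded.

### A.5 Proof of Theorem 4

**A uniform law.** Let $g(s,y,f)$ be bounded, and uniformly Lipschitz in $s$. We claim that in each block, for $k=1,2$, the empirical mean of $g(X^\top\theta,Y,F)(X^\top u)^k$ is within $o_P(1)$ of its expectation, uniformly over $\|\theta\|\le K+1$ and $\|u\|=1$.

Let $[t]_\Lambda$ denote $t$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda\ge1$. The map $(s,t)\mapsto g(s,y,f)[t]_\Lambda^k$ is Lipschitz. The contraction inequality of [15] states that, for $1$-Lipschitz maps $g_i:\mathbb R^2\to\mathbb R$, any class of arrays $(x_{ij})$ and independent random signs,

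$$\mathbb E\sup_x\sum_i\varepsilon_ig_i(x_{i1},x_{i2})\le\sqrt2\,\mathbb E\sup_x\sum_{i,j}\varepsilon_{ij}x_{ij}.$$

With symmetrization, this bounds the expected uniform deviation of the clipped class by $C_\Lambda\sqrt{d/m}$.

The clipping error is at most $C(t^2-[t]_\Lambda^2)$, where $t=X^\top u$. This bound has expectation at most $C/\Lambda^2$. Its empirical mean is uniformly within $o_P(1)$ of its expectation, by Lemma 1(a) and the clipped case $g=1$. Letting $\Lambda\to\infty$ proves the claim.

**Consequences.** Let $H(\theta)=\mathbb E[\psi''(X^\top\theta)XX^\top]$. Uniformly over $\|\theta\|\le K+1$,

$$\nabla^2L(\theta)=H(\theta)+o_P(1),\qquad nW(\theta)=n\,\mathrm{Cov}(S(\theta))+o_P(1).\tag{10}$$

Both population matrices are $C$-Lipschitz in $\theta$, because unit linear forms in $X$ have bounded third moments. On the same ball, for a large constant $\Lambda$ and all unit $u$,

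$$u^\top H(\theta)u\ge\psi''(\Lambda)\big(1-\mathbb E[(X^\top u)^21\{|X^\top\theta|>\Lambda\}]\big)\ge\psi''(\Lambda)/2.$$

So w.h.p. the convex function $L$ is $(1/C)$-strongly convex on the unit ball around $\theta^\star$. By (5), $\hat\theta$ exists w.h.p. and $\hat\theta-\theta^\star=o_P(1)$. Monotonicity of the gradient along rays then gives

$$\|S(\hat\theta+\delta)\|\ge\min\{\|\delta\|,1/2\}/C\quad\text{for all }\delta.$$

**Localization.** We have $|r_i(\theta)|\le2/m_i$ for every $\theta$, so w.h.p. $\sup_\theta\|G(\theta)\|\le Cn^{-1/2}$. By (2), $\|S\|\le C\sqrt{d/n}$ throughout $\mathcal C^U$. Hence $\mathcal C^U$ lies in a ball of radius $C\sqrt{d/n}$ about $\hat\theta$. By (10), so does any fixed dilation of $\mathcal C^T$.

On such a ball, (10) gives

$$S(\hat\theta+\delta)=(\hat H+o_P(1))\delta,\qquad W(\hat\theta+\delta)=W_\star+o_P(1/n).$$

Thus $U=(1+o_P(1))T$ uniformly there, which proves the theorem. ∎

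### A.6 Proof of Theorem 5

Let $I$ consist of the $d$ active indices with the largest values of $X_i^\top v$, and write $r_i=r_i(\theta_0+tv)$. For $i\in I$ and $j\notin I$, we have $r_j/r_i\to0$ as $t\to\infty$.

For $x\in\mathbb R^I$, set $w_i=1-x_i$ on $I$. On the rest of each block, let $w_j$ be the constant that makes the block sum to zero. Equation (1) becomes

$$\sum_{i\in I}x_ir_iX_i=-\sum_{j\notin I}(1-w_j)r_jX_j.$$

Expand the right side in the basis $(X_i)_{i\in I}$, and divide coordinate $i$ by $r_i$. The system takes the form $x=A_tx+a_t$, with $A_t\to0$ and $a_t\to0$. For large $t$ it has a solution, and this solution tends to zero.

A block of size $m$ that contains $k$ members of $I$ therefore contributes, in the limit,

$$k+\frac{k^2}{m-k}=\frac{km}{m-k}\le\frac{kn}{n-d}$$

to $\|w\|^2$. The total is at most $dn/(n-d)<c$, so $\theta_0+tv\in\mathcal C^U$ for large $t$.

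There are at least $2d$ active points. For almost every $v$, their projections are distinct and nonzero, so $v$ or $-v$ has at least $d$ positive ones. Integration in polar coordinates gives infinite volume. ∎

### A.7 Proof of Theorem 6

We reduce from CLIQUE. Take a graph on $p$ vertices, with $p$ larger than a suitable constant, and an integer $2\le k\le p$. Let $k^\star$ be the clique number. We write $\mathbf e_j$ for the standard basis vectors.

**The design.** By [2], one can construct in polynomial time a multiset of vectors in $\{\pm1\}^p$ whose coordinates are uniform and four-wise independent. Repeat it until its size $Q$ is at least $p^7$. Summing over its members $x$,

$$\sum_x(x^\top v)^2=Q\|v\|^2,\qquad\sum_x(x^\top v)^4=Q\Big(3\|v\|^4-2\sum_jv_j^4\Big).$$

Form a matrix $Z$ from the following rows:

- $p-1$ copies of this multiset;
- for each edge $\{i,j\}$, $Q$ copies each of $\mathbf e_i+\mathbf e_j$ and $\mathbf e_i-\mathbf e_j$;
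- for each non-edge $\{i,j\}$, $2Q$ copies each of $\mathbf e_i$ and $\mathbf e_j$.

The terms $\sum_jv_j^4$ cancel. With $D=3Q(p-1)$, we obtain

$$\|Zv\|_2^2=D\|v\|^2,\qquad\|Zv\|_4^4=D\|v\|^4+12Q\sum_{\text{edges }\{i,j\}}v_i^2v_j^2.$$

The Motzkin–Straus theorem [17] states that the maximum of $\sum_{\text{edges}}y_iy_j$ over probability vectors $y$ is $(1-1/k^\star)/2$. Therefore

$$\max_{v\ne0}\frac{\|Zv\|_4^4}{\|Zv\|_2^4}=a_{k^\star},\qquad a_j:=\frac{p+1-2/j}{(p-1)D}\in\Big[\frac1D,\frac2D\Big].\tag{11}$$

The midpoint $\bar a=(a_k+a_{k-1})/2$ satisfies $a_k/\bar a\ge1+p^{-3}$ and $a_{k-1}/\bar a\le1-p^{-3}$.

**Matching the critical value.** Let $\beta=(1-\lambda)^2+\lambda^2\in[1/2,1]$ and $d=\lceil1/(\beta\bar a)\rceil$. Then $p^7\le d\le\mathrm{poly}(p)$. Add $d-p$ new coordinates, and for each new coordinate $j$ append $D$ copies of the row $\mathbf e_j$.

We still have $Z^\top Z=DI$. Equation (11) also remains valid, because each new coordinate has ratio $1/D\le a_{k^\star}$.

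Let $M\ge(d-p)D$ be the number of rows, and put $\kappa_0^2=a_{k^\star}-1/M$. Since $c=d+O(\sqrt d)$,

$$\beta c\kappa_0^2=a_{k^\star}/\bar a+O(p^{-7/2}).$$

Hence, with $\gamma=p^{-3}/2$,

$$k^\star\ge k\ \Rightarrow\ \beta c\kappa_0^2\ge1+\gamma,\qquad k^\star<k\ \Rightarrow\ \beta c\kappa_0^2\le1-\gamma.\tag{12}$$

**Part 1.** Use $Z$ as the design in both blocks. Then $\kappa^2=\beta\kappa_0^2$. By Theorem 1 and (12), $\mathcal C^U$ is unbounded exactly when $k^\star\ge k$.

**Part 2.** Here $\beta=1$. Use $Z$ as the unlabeled design, and let $\eta=4^{-d}$. The labeled sample contains each vector $\eta\mathbf e_j$ twice, once with outcome $0$ and once with outcome $1$. All predictions are $1/2$.

The labeled gradients sum to zero, and the labeled part of $G(\theta)$ has norm at most $\eta$. On the unlabeled block,

$$r_i(\theta)=\phi(s_i)/M,\qquad s=Z\theta,\qquad\phi(x)=\tfrac12\tanh(x/2).$$

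In particular, $0\in\mathcal C^U$.

*Case $k^\star<k$.* Let $0\ne\theta\in\mathcal C^U$ and put $y_i=s_i\phi(s_i)$. The function $x\phi(x)$ increases with $|x|$, while $\phi(x)/x$ decreases. So the probability vector proportional to $(y_i)$ is majorized by the one proportional to $(s_i^2)$, and its Euclidean norm is no larger. The centered vector $y$ therefore has norm at most $\kappa_0\sum_iy_i$.

Taking $u=\theta$ in (2) and using (12), we get

$$\frac\gamma2\sum_iy_i\le M\sqrt c\,\eta\,\|\theta\|.$$

Let $s_\star=\max_i|s_i|\ge\|\theta\|/\sqrt M$. Since $\sum_iy_i\ge s_\star\phi(s_\star)$, it follows that $\phi(s_\star)\le2M^{3/2}\sqrt c\,\eta/\gamma$. For $x\ge0$ we have $\phi(x)\ge\min\{x,1\}/5$. Hence $\|\theta\|\le\mathrm{poly}(p)\,4^{-d}$, and so $\ell\le\mathrm{poly}(p)\,4^{-d}$.

*Case $k^\star\ge k$.* Let $v$ attain (11), and put $w=\Pi q(v)/\kappa_0$, where $q(v)$ is the probability vector proportional to $((Zv)_i^2)$ on the unlabeled block. This $w$ is a centered unit vector that vanishes on the labeled block. The ratio

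$$\nu_0(\theta)=\frac{\sum_iw_is_i^2}{\sum_is_i^2}$$

equals $\kappa_0$ at every nonzero multiple of $v$.

Let $\Phi(x)=\log\cosh(x/2)$, so that $\Phi'=\phi$. For $0<\epsilon\le1$, let $\theta_\epsilon$ maximize $\sum_iw_i\Phi(s_i)$ on the compact smooth hypersurface $\sum_i\Phi(s_i)=\epsilon$. There is a Lagrange multiplier $\nu$ such that, at $\theta_\epsilon$,

$$\sum_iw_i\phi(s_i)Z_i=\nu\sum_i\phi(s_i)Z_i.\tag{13}$$

On the hypersurface, both $8\Phi(s_i)$ and $4s_i\phi(s_i)$ equal $s_i^2(1+O(\epsilon))$, with absolute constants. Also $|w_i|\le1$. Comparing $\theta_\epsilon$ with the multiple of $v$ on the hypersurface gives $\nu_0(\theta_\epsilon)\ge\kappa_0-C\epsilon$. Taking the inner product of (13) with $\theta_\epsilon$ then gives $\nu\ge\kappa_0-C\epsilon$.

Choose $\epsilon$ to be a small constant multiple of $\gamma\kappa_0$. By (12), $c\nu^2\ge1$. Equation (13) now says that the weights $w/\nu$ satisfy (1), so $\theta_\epsilon\in\mathcal C^U$. Since $D\|\theta_\epsilon\|^2=\sum_is_i^2\ge8\epsilon$, we conclude that $\ell\ge1/\mathrm{poly}(p)$.

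The two cases differ by a factor of at least $4^d/\mathrm{poly}(p)>2^d$. A number in $[\ell,2^d\ell]$ therefore decides whether $k^\star\ge k$. ∎
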